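\documentclass{article}
\usepackage{amsmath,amssymb}

\newcommand{\ve}[1]{\boldsymbol{#1}}
\newcommand{\Aen}{\mathcal{A}}
\newcommand{\Ben}{\mathcal{B}}
\newcommand{\Cen}{\mathcal{C}}
\newcommand{\Een}{\mathcal{E}}
\newcommand{\Gen}{\mathcal{G}}
\newcommand{\Sen}{\mathcal{S}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\defeq}{\stackrel{\triangle}{=}}
\newcommand{\qed}{\fbox{}}

\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{A Short Proof of the Average Coset Weight Distribution Formulas
for Combined LDPC Matrix Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of Wadayama's two formulas for
the average coset weight distribution (ACWD) of a binary matrix made of two
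independent random blocks. The formula for a {\em concatenated ensemble} holds
for arbitrary blocks, and the formula for a {\em stacked ensemble} assumes that
one block is column symmetric. We write all the coset weight distributions of
a matrix as one product over its columns. The concatenation formula then says
that the mean of a product of two independent factors is the product of their
means. The stacking formula takes a single conditional expectation. No
matrices are enumerated and no multiple sums are rearranged. We also recover
the recursions for type I and type II combined ensembles and solve them in
closed form.
\end{abstract}

\section{Introduction}
The weight distribution of a given low-density parity-check (LDPC) code is
hard to compute, but its average over an ensemble often has an exact formula.
Gallager \cite{Gal63} found such a formula for a regular ensemble and used it
to study the minimum distance. Further regular and irregular ensembles were
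treated by Litsyn and Shevelev \cite{LS02}, Burshtein and Miller \cite{BM04},
and Di, Richardson, and Urbanke \cite{DRU}.

When two parity check matrices are placed side by side, the two parts of a
codeword have equal syndromes, which need not be zero. One must therefore keep
track of every coset, that is, of the average coset weight distribution
(ACWD). The main result of Wadayama \cite[Theorems 1 and 2]{Wad} is a pair of
formulas which give the ACWD of a stacked ensemble and of a concatenated
ensemble from the ACWDs of the components. The components are independent in
both cases, and for stacking one of them is column symmetric. Kasai,
Shimoyama, Shibuya, and Sakaniwa \cite{KSSS} obtained the ACWD of multi-edge
type ensembles by a recursion over the constituent ensembles. For the zero
syndrome, Kasai et al.\ \cite{KADPS} later replaced this recursion by a closed
form, which they proved by counting edge configurations.

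In this paper, we prove Wadayama's two formulas under their original
hypotheses, and for arbitrary probability distributions on the components.
The proof of the concatenation formula in \cite{Wad} fixes a vector, counts
the pairs of matrices which send it to a given syndrome, and then regroups a
fourfold sum. We fix the matrix instead. Its coset weight distributions are
the coefficients of
\[
  \prod_{\text{columns } \ve h}\bigl(1+x\,\ve y^{\ve h}\bigr),
  \qquad y_1^2=\cdots=y_m^2=1,
\]
and this product visibly factors when the columns are divided into two groups.
Taking expectations finishes the proof. For the stacking formula we claim no
new idea: our argument is a shorter form of the one in \cite{Wad}. The complete
proof of both formulas consists of Lemma~\ref{lem-product} and the few lines
under Theorems~\ref{th-stack} and~\ref{th-concat}. The other lemma and the
corollaries are needed only for the consequences drawn in
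\cite[Section 4]{Wad}.

The tools are classical. Multiplying out the product one column at a time is
the recursion on the syndrome trellis of Bahl, Cocke, Jelinek, and Raviv
\cite{BCJR} and Wolf \cite{Wolf}. The group algebra and its evaluation at
$y_i=\pm1$ come from the theory of the MacWilliams identities
\cite[Chapter 5]{MS}. Two uses of generating functions in ensemble analysis
are close to ours. A product over variable nodes, with one indeterminate for
each edge type, appears in \cite{KADPS}. Yang et al.\ \cite{Yang} work with
expectations of spectrum generating functions, and show that these functions
multiply for block diagonal maps. In our setting the blocks share their rows,
and the relations $y_i^2=1$ account for the resulting cancellations. The
reasoning for stacking goes back to Gallager \cite{Gal63}, and it also
underlies the uniform interleaver of Benedetto and Montorsi \cite{BeMo}.

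Section~\ref{sec-pre} fixes the notation and introduces the column product.
Section~\ref{sec-sym} recalls the two symmetric properties.
Section~\ref{sec-comb} proves the two formulas and their corollaries.
Section~\ref{sec-typ} comments on a separate, asymptotic statement of
\cite{Wad}. Numbered results of \cite{Wad} refer to the arXiv version.

\section{Preliminaries}
\label{sec-pre}
In this section, we define the ACWD and write it as the mean of a product.

\subsection{Average coset weight distributions}
Vectors over the binary field $F_2$ are columns, and $|\ve z|$ is the Hamming
weight of $\ve z$. For a binary $m\times n$ matrix $H$ and a syndrome
$\ve s\in F_2^m$, put
\[
  A_w(H,\ve s)\defeq\#\{\ve z\in F_2^n:\ |\ve z|=w,\ H\ve z=\ve s\}.
\]
An {\em ensemble} $\Gen$ with row size $m$ and column size $n$ is any
probability distribution on such matrices. This includes the uniform ensembles
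of \cite{Wad}. No assumption is made on rank or sparsity. With $H$ drawn from
$\Gen$, write $p_{\Gen}(\ve z,\ve s)\defeq\Pr[H\ve z=\ve s]$. The ACWD of
$\Gen$ is
\begin{equation}\label{acwd}
  \tilde A_w^{(\Gen)}(\ve s)\defeq\Ex\,A_w(H,\ve s)
  =\sum_{|\ve z|=w}p_{\Gen}(\ve z,\ve s).
\end{equation}
It vanishes unless $0\le w\le n$.

\subsection{The column product}
We compute with real polynomials in $x,y_1,\ldots,y_m$ modulo the relations
$y_i^2=1$. Put $\ve y^{\ve s}\defeq y_1^{s_1}\cdots y_m^{s_m}$. The monomials
$x^w\ve y^{\ve s}$ $(w\ge0,\ \ve s\in F_2^m)$ form a basis of this ring, and
$\ve y^{\ve s}\ve y^{\ve s'}=\ve y^{\ve s+\ve s'}$ with the sum taken in
$F_2^m$. Expectations are taken coefficient by coefficient. Since
multiplication is bilinear, $\Ex[fg]=\Ex[f]\,\Ex[g]$ for independent $f$
and $g$.

\begin{lemma}[Column product]
\label{lem-product}
If $H$ has columns $\ve h_1,\ldots,\ve h_n$, then
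\begin{equation}\label{product}
  \Phi(H)\defeq\prod_{i=1}^n\bigl(1+x\,\ve y^{\ve h_i}\bigr)
  =\sum_{w,\ve s}A_w(H,\ve s)\,x^w\ve y^{\ve s}.
\end{equation}
(Proof) The expansion of the product has one term for each $\ve z\in F_2^n$,
namely $\prod_{i:z_i=1}x\,\ve y^{\ve h_i}=x^{|\ve z|}\ve y^{H\ve z}$.
\hfill\qed
\end{lemma}
Thus $\tilde A_w^{(\Gen)}(\ve s)$ is the coefficient of $x^w\ve y^{\ve s}$ in
$\tilde\Phi^{(\Gen)}\defeq\Ex\,\Phi(H)$.

\section{Symmetric Properties of Ensembles}
\label{sec-sym}
The notions in this section are taken from \cite{Wad}. Of these, only the
definition of column symmetry enters the two theorems.

\subsection{Column and row symmetric ensembles}
\begin{definition}[Symmetric properties]
An ensemble $\Gen$ is {\em column symmetric} if $p_{\Gen}(\ve z,\ve s)$ is a
function of $|\ve z|$ and $\ve s$. It is {\em row symmetric} if
$p_{\Gen}(\ve z,\ve s)$ is a function of $\ve z$ and $|\ve s|$.
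\hfill\qed
\end{definition}
For a column symmetric ensemble the terms in (\ref{acwd}) are all equal, so
\begin{equation}\label{colsym}
  p_{\Gen}(\ve z,\ve s)=\tilde A_w^{(\Gen)}(\ve s)\Big/\binom nw
  \qquad\text{whenever }|\ve z|=w.
\end{equation}
For a row symmetric ensemble we may write
$\tilde A_w(\ve s)=\tilde B_w(|\ve s|)$.

More generally, divide the rows into $u$ consecutive blocks with sizes
$\ve m=(m_1,\ldots,m_u)$. The {\em profile} of
$\ve s=(\ve s_1,\ldots,\ve s_u)$ is
$\|\ve s\|\defeq(|\ve s_1|,\ldots,|\ve s_u|)$. An ACWD has {\em split syndrome
form} if it can be written as $\tilde A_w(\ve s)=\tilde C_w(\|\ve s\|)$. The
ACWD of a row symmetric ensemble has this form for every division of the rows,
and $\tilde C_w=\tilde B_w$ when $u=1$. For integer vectors we put
$\binom{\ve a}{\ve b}\defeq\prod_\ell\binom{a_\ell}{b_\ell}$.

\subsection{Shuffled ensembles}
The ensembles $\Gamma_c(\Gen)$ and $\Gamma_r(\Gen)$ are obtained from $\Gen$
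by applying an independent uniform permutation to the columns and to the rows,
respectively.

\begin{lemma}[ACWD of shuffled ensembles]
\label{lem-shuffle}
The ensemble $\Gamma_c(\Gen)$ is column symmetric and has the same ACWD as
$\Gen$. The ensemble $\Gamma_r(\Gen)$ is row symmetric, and
\begin{equation}\label{rowshuffle}
  \tilde B_w^{(\Gamma_r(\Gen))}(\sigma)
  =\binom m\sigma^{-1}\sum_{|\ve s|=\sigma}\tilde A_w^{(\Gen)}(\ve s).
\end{equation}
Both shuffles preserve both symmetric properties.\\
(Proof) A column shuffle replaces $p_{\Gen}(\ve z,\ve s)$ by its mean over the
vectors of weight $|\ve z|$. A row shuffle replaces it by its mean over the
syndromes of weight $|\ve s|$. This gives the claims on symmetry, and summing
over $|\ve z|=w$ gives the ACWDs.
\hfill\qed
\end{lemma}

\section{Combined Ensembles}
\label{sec-comb}
In this section, we prove the two formulas. Throughout, $H_a$ and $H_b$ are
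drawn independently from ensembles $\Aen$ and $\Ben$. Combinations of more
than two ensembles are formed by iteration.

\subsection{Stacked ensemble}
\begin{definition}[Stacked ensemble]
Let $\Aen$ and $\Ben$ have column size $n$ and row sizes $m_a$ and $m_b$.
Then $\Aen/\Ben$ is the distribution of the matrix with $H_a$ placed
above $H_b$.
\hfill\qed
\end{definition}

\begin{theorem}[ACWD of a stacked ensemble]
\label{th-stack}
Let $\Aen$ be arbitrary and let $\Ben$ be column symmetric. For
$0\le w\le n$, $\ve s_a\in F_2^{m_a}$, and $\ve s_b\in F_2^{m_b}$,
\begin{equation}\label{stack}
  \tilde A_w^{(\Aen/\Ben)}(\ve s_a,\ve s_b)
  =\tilde A_w^{(\Aen)}(\ve s_a)\,\tilde A_w^{(\Ben)}(\ve s_b)\Big/\binom nw .
\end{equation}
(Proof) Given $H_a$, exactly $A_w(H_a,\ve s_a)$ vectors of weight $w$ satisfy
$H_a\ve z=\ve s_a$. By independence and (\ref{colsym}), each of them satisfies
$H_b\ve z=\ve s_b$ with probability
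$\pi=\tilde A_w^{(\Ben)}(\ve s_b)/\binom nw$. The left side of (\ref{stack})
is therefore $\Ex[A_w(H_a,\ve s_a)\,\pi]$, which is the right side.
\hfill\qed
\end{theorem}

\begin{remark}
If (\ref{stack}) holds for every $\Aen$, then $\Ben$ must be column symmetric.
Indeed, when $H_a$ is the identity matrix, $\ve s_a=\ve z$, and $w=|\ve z|$,
equation (\ref{stack}) is (\ref{colsym}) for $\Ben$.
\hfill\qed
\end{remark}

The next corollary contains \cite[Corollary 1]{Wad} and its extension to any
number of components.

\begin{corollary}[Stack of symmetric ensembles]
\label{cor-stack}
Let $\Ben_1,\ldots,\Ben_u$ be column and row symmetric, with column size $n$
and row sizes $m_1,\ldots,m_u$ of sum $m$. The ACWD of
$\Sen=\Ben_1/\cdots/\Ben_u$ has the split syndrome form
\begin{equation}\label{splitstack}
  \tilde C_w^{(\Sen)}(\ve\sigma)
  =\binom nw^{1-u}\prod_{\ell=1}^u\tilde B_w^{(\Ben_\ell)}(\sigma_\ell),
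  \qquad 0\le w\le n.
\end{equation}
Moreover, $\Gamma_r(\Sen)$ is column and row symmetric, and
\[
  \tilde B_w^{(\Gamma_r(\Sen))}(\sigma)
  =\binom m\sigma^{-1}\sum_{\sigma_1+\cdots+\sigma_u=\sigma}
  \binom{\ve m}{\ve\sigma}\,\tilde C_w^{(\Sen)}(\ve\sigma).
\]
(Proof) Applying Theorem~\ref{th-stack} $u-1$ times gives (\ref{splitstack}).
The stack is column symmetric because
$p_{\Sen}(\ve z,\ve s)=\prod_\ell p_{\Ben_\ell}(\ve z,\ve s_\ell)$. The rest is
Lemma~\ref{lem-shuffle}, since $\binom{\ve m}{\ve\sigma}$ syndromes have
profile $\ve\sigma$.
\hfill\qed
\end{corollary}

\subsection{Concatenated ensemble}
\begin{definition}[Concatenated ensemble]
Let $\Aen$ and $\Ben$ have row size $m$ and column sizes $n_a$ and $n_b$.
Then $\Aen\circ\Ben$ is the distribution of $[H_a\ H_b]$.
\hfill\qed
\end{definition}

\begin{theorem}[ACWD of a concatenated ensemble]
\label{th-concat}
For arbitrary $\Aen$ and $\Ben$ with row size $m$,
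\begin{equation}\label{mult}
  \tilde\Phi^{(\Aen\circ\Ben)}=\tilde\Phi^{(\Aen)}\,\tilde\Phi^{(\Ben)}.
\end{equation}
That is, for $0\le w\le n_a+n_b$ and $\ve s\in F_2^m$,
\begin{equation}\label{concat}
  \tilde A_w^{(\Aen\circ\Ben)}(\ve s)
  =\sum_{w_a=\max\{0,w-n_b\}}^{\min\{w,n_a\}}\ \sum_{\ve s_a\in F_2^m}
  \tilde A_{w_a}^{(\Aen)}(\ve s_a)\,\tilde A_{w-w_a}^{(\Ben)}(\ve s+\ve s_a).
\end{equation}
(Proof) As $\Phi$ is a product over columns,
$\Phi([H_a\ H_b])=\Phi(H_a)\Phi(H_b)$. The two factors are independent, so
taking expectations gives (\ref{mult}). By Lemma~\ref{lem-product}, the
coefficient of $x^w\ve y^{\ve s}$ in (\ref{mult}) is (\ref{concat}).
\hfill\qed
\end{theorem}

\begin{remark}
Replace $x$ by $x_a$ in the factors of $\Phi(H_a)$ and by $x_b$ in those of
$\Phi(H_b)$. The same proof then gives the version with separate weights for
the two parts \cite[Remark 2]{Wad}.
\hfill\qed
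\end{remark}

The next corollary contains \cite[Corollaries 2 and 3]{Wad}, which concern the
case $u=1$. The count in its proof is the one used in \cite{Wad}, and we need
to make it only once.

\begin{corollary}[Concatenation of symmetric ensembles]
\label{cor-concat}
Suppose that the ACWDs of $\Aen$ and $\Ben$ have split syndrome form for the
same division $\ve m$. Then so does the ACWD of $\Aen\circ\Ben$, and
\begin{multline}\label{recursion}
  \tilde C_w^{(\Aen\circ\Ben)}(\ve\sigma)
  =\sum_{w_a=0}^{w}\ \sum_{\ve 0\le\ve p\le\ve\sigma}\
  \sum_{\ve 0\le\ve q\le\ve m-\ve\sigma}
  \binom{\ve\sigma}{\ve p}\binom{\ve m-\ve\sigma}{\ve q}\\
  \times\tilde C_{w_a}^{(\Aen)}(\ve p+\ve q)\,
  \tilde C_{w-w_a}^{(\Ben)}(\ve\sigma-\ve p+\ve q).
\end{multline}
If $\Aen$ and $\Ben$ are row symmetric, then so is $\Aen\circ\Ben$. In that
case $\Gamma_c(\Aen\circ\Ben)$ has both symmetric properties and the same
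ACWD.\\
(Proof) Let $\|\ve s\|=\ve\sigma$ in (\ref{concat}). Suppose that, in block
$\ell$, the vector $\ve s_a$ has $p_\ell$ ones inside the support of $\ve s$
and $q_\ell$ ones outside it. There are
$\binom{\ve\sigma}{\ve p}\binom{\ve m-\ve\sigma}{\ve q}$ such vectors, and each
has $\|\ve s_a\|=\ve p+\ve q$ and $\|\ve s+\ve s_a\|=\ve\sigma-\ve p+\ve q$.
This gives (\ref{recursion}).

Row symmetry means that $\Ex\,\ve y^{H\ve z}$ is symmetric in
$y_1,\ldots,y_m$ for every $\ve z$. For $H=[H_a\ H_b]$ and
$\ve z=(\ve z_a,\ve z_b)$, this expectation is
$\Ex\,\ve y^{H_a\ve z_a}\cdot\Ex\,\ve y^{H_b\ve z_b}$, and a product of
symmetric elements is symmetric. The last claim follows from
Lemma~\ref{lem-shuffle}.
\hfill\qed
\end{corollary}

\subsection{Type I and type II combined ensembles}
The following two classes were introduced in \cite{Wad}.

\begin{definition}[Types I and II]
Let $\Een=\Aen_1\circ\cdots\circ\Aen_r$. It has {\em type I} if each $\Aen_i$
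is row symmetric or is a shuffled stack $\Gamma_r(\Sen)$ as in
Corollary~\ref{cor-stack}. It has {\em type II} if each $\Aen_i$ is row
symmetric or is a stack $\Sen$ as in Corollary~\ref{cor-stack}, where all the
stacks have the same row sizes $\ve m$.
\hfill\qed
\end{definition}

By Corollary~\ref{cor-stack}, the ACWDs of the $\Aen_i$ have split syndrome
form for a common division: a single block for type I, and $\ve m$ for
type II. By induction on $i$, equation (\ref{recursion}) therefore applies to
$\Aen=\Aen_1\circ\cdots\circ\Aen_{i-1}$ and $\Ben=\Aen_i$. These are the
recursions of \cite[Corollaries 4 and 5]{Wad}.

The product (\ref{mult}) also solves both recursions. Let $[f(t)]_j$ be the
coefficient of $t^j$ in $f$. For profiles $\ve\nu$ and $\ve\tau$, define the
product of Krawtchouk polynomials
\[
  K_{\ve\nu}(\ve\tau)\defeq\prod_{\ell=1}^u
  \bigl[(1-t)^{\tau_\ell}(1+t)^{m_\ell-\tau_\ell}\bigr]_{\nu_\ell}.
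\]
For $\ve v\in F_2^m$, expanding $\prod_j(1+(-1)^{v_j}t)$ over each block shows
that
\begin{equation}\label{kraw}
  \sum_{\|\ve s\|=\ve\nu}(-1)^{\ve v\cdot\ve s}=K_{\ve\nu}(\|\ve v\|).
\end{equation}

\begin{corollary}[Closed form]
\label{cor-closed}
Let $\Een=\Aen_1\circ\cdots\circ\Aen_r$, where the ACWDs of all the $\Aen_i$
have split syndrome form for the same division $\ve m$. Put
$Q_i(x,\ve\tau)\defeq\sum_{w,\ve\nu}K_{\ve\nu}(\ve\tau)\,
\tilde C_w^{(\Aen_i)}(\ve\nu)\,x^w$. Then
\begin{equation}\label{closed}
  \sum_w\tilde C_w^{(\Een)}(\ve\sigma)\,x^w
  =\frac1{2^m}\sum_{\ve 0\le\ve\tau\le\ve m}K_{\ve\tau}(\ve\sigma)
  \prod_{i=1}^rQ_i(x,\ve\tau).
\end{equation}
(Proof) The substitution $y_j=(-1)^{v_j}$ respects $y_j^2=1$, so it may be
made in $\tilde\Phi^{(\Een)}=\prod_i\tilde\Phi^{(\Aen_i)}$. By (\ref{kraw}),
the result is
\[
  \sum_{w,\ve s'}(-1)^{\ve v\cdot\ve s'}\tilde A_w^{(\Een)}(\ve s')\,x^w
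  =\prod_{i=1}^rQ_i(x,\|\ve v\|).
\]
Choose $\ve s$ with profile $\ve\sigma$, multiply by
$2^{-m}(-1)^{\ve v\cdot\ve s}$, and sum over $\ve v\in F_2^m$. On the left only
$\ve s'=\ve s$ survives. On the right, group the $\ve v$ by profile and use
(\ref{kraw}) again.
\hfill\qed
\end{corollary}
The sum over $\ve\tau$ has $m+1$ terms for type I and $\prod_\ell(m_\ell+1)$
terms for type II, however many components are concatenated.

\begin{example}
Let $\Cen_a$ and $\Cen_b$ be the $(2,4)$-regular and $(1,2)$-regular bipartite
ensembles of $3\times6$ matrices in \cite[Example 4]{Wad}, and take $u=1$. A
matrix of $\Cen_b$ has each unit vector twice as a column. Hence
$\tilde\Phi^{(\Cen_b)}=\prod_{j=1}^3(1+xy_j)^2$ and
$Q_b(x,\tau)=(1-x)^{2\tau}(1+x)^{6-2\tau}$. From \cite[Table 1]{Wad},
$Q_a(x,\tau)$ equals $(1+x)^6$ for $\tau=0,3$, and for $\tau=1,2$ it equals
\[
  f(x)=1+\tfrac2{11}x-\tfrac{17}{33}x^2+\tfrac{20}{33}x^3
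  -\tfrac{17}{33}x^4+\tfrac2{11}x^5+x^6.
\]
By (\ref{closed}), the average weight enumerator of $\Cen_a\circ\Cen_b$ is
\begin{multline*}
  \tfrac18\bigl((1+x)^{12}+6f(x)(1-x^2)^2(1+x^2)+(1-x^2)^6\bigr)\\
  =1+\tfrac{18}{11}x+\tfrac{70}{11}x^2+\tfrac{306}{11}x^3+63x^4
  +\tfrac{1084}{11}x^5+\tfrac{1268}{11}x^6+\cdots,
\end{multline*}
in agreement with \cite[Table 3]{Wad}.
\hfill\qed
\end{example}

\section{A Remark on the Typical Coset Weight}
\label{sec-typ}
The remaining theorem of \cite{Wad}, its Theorem 3, does not involve combined
ensembles, and we do not claim to simplify it. It rests on the union bound
\[
  \Pr\bigl[H\ve z=\ve s\text{ for some }\ve z\text{ with }|\ve z|\le\lambda n\bigr]
  \le(n+1)\max_{w\le\lambda n}\tilde A_w(\ve s).
\]
Along a sequence of ensembles and syndromes $\ve s_n$, the probability
therefore tends to zero provided that
\begin{equation}\label{uniform}
  \limsup_{n\to\infty}\ \max_{w\le\lambda n}\
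  \frac1n\log_2\tilde A_w(\ve s_n)<0.
\end{equation}
The proof in \cite{Wad} exchanges the limit with this maximum, and the theorem
should be read with (\ref{uniform}) as its hypothesis. The next example shows
that a negative growth rate at each fixed relative weight is not enough for
general row symmetric ensembles.

\begin{example}
Let $m=(1-R)n$ with $0<R<1$. Let the first column of $H$ be the all-one vector
$\ve 1$, and let the other entries be independent fair bits. This ensemble is
row symmetric. We have $\tilde A_0(\ve 1)=0$, and
$\tilde A_w(\ve 1)=2^{-m}\binom nw$ for $w\ge2$. The growth rate at relative
weight $\ell$ is thus $-\infty$ for $\ell=0$ and $h_2(\ell)-(1-R)$ for
$\ell>0$, where $h_2$ is the binary entropy function. It is negative on
$[0,\lambda]$ for small $\lambda>0$. Nevertheless, the coset with syndrome
$\ve 1$ always contains a vector of weight one.
\hfill\qed
\end{example}

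\end{document}
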